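# Explicit Stabilised Methods for Nonlinear Problems with Spectral Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit stabilised methods are designed on the scalar test equation and then applied to nonlinear problems. This paper proves that the linear theory predicts the global cost of solving a nonlinear equation, even when the set containing the spectra of its Jacobians is disconnected. For normal Jacobians with eigenvalues in $m$ sectorial clusters, we construct explicit Runge–Kutta methods that match the optimal linear cost up to a factor $C^m$. In particular, a $C^2$ function whose Hessian eigenvalues lie everywhere in $[\ell_1,L_1]\cup[\ell_2,L_2]$ can be minimised with $O\big(\sqrt{L_1L_2/(\ell_1\ell_2)}\,(1+\log(\ell_2/L_1))\big)$ gradients per digit, although its eigenvectors vary from point to point. For a much wider family of spectral sets, the nonlinear cost is bounded by a fixed power of the linear one. New methods are needed for this: we show that Runge–Kutta Chebyshev descent diverges on a smooth strongly convex function of two variables.

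**Keywords:** Runge–Kutta methods · Strongly convex optimisation · Spectral gaps · Oracle complexity

## 1 Introduction

Both optimisation and implicit time stepping lead to the problem of finding a zero $x_*$ of a map $F:\mathbb R^d\to\mathbb R^d$. The leading example is $F=\nabla f$ with $f\in\mathcal F_{\ell,L}$, the class of $\ell$-strongly convex functions with $L$-Lipschitz gradient. Regarding $x_*$ as the steady state of $\dot x=-F(x)$, one can approach it with an explicit Runge–Kutta step
$$X_i=x-\sum_{j<i}a_{ij}F(X_j)\quad(1\le i\le s),\qquad x^+=x-\sum_{j=1}^sb_jF(X_j).\tag{1.1}$$
Here the step size is absorbed into the coefficients, which are arbitrary real numbers.

If $F$ is affine with a normal matrix, the number $s$ of stages needed to halve the error is governed by the set $K$ containing the eigenvalues. For $K=[\ell,L]$ it is of order $\sqrt\kappa$, where $\kappa=L/\ell$. For $K=[\ell,2\ell]\cup[L/2,L]$ it is only of order $\log\kappa$.

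Eftekhari, Vandereycken, Vilmart and Zygalakis [7] built their Runge–Kutta Chebyshev descent method (RKCD) on the first of these facts. On numerical evidence, they suggested that its rate on quadratics might hold throughout $\mathcal F_{\ell,L}$. No method can retain the exact constant [6], and the order $\sqrt\kappa$ is attained by Nesterov's method [18]. A broader question remains: *does the location of the spectrum determine the cost of a nonlinear problem, as it does for a linear one?* Gaps are the main obstacle. A long step sees an average of Jacobians, and an average of matrices with a common spectral gap need not have a gap.

**Contributions.** We give a positive answer for a wide family of sets $K$.

- For $m$ sectorial clusters, we determine the nonlinear cost up to a factor $C^m$ and show that it equals the linear cost to this accuracy (Theorem 1).
- For more general shapes, including those of non-monotone problems, the two costs are polynomially related, uniformly in $m$ (Theorem 2).
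- RKCD itself can diverge (Proposition 1).

The positive results are global and independent of the dimension. They require no splitting of $F$, no bound on $F''$ and no potential. The key is a rigidity property: a gap in the spectrum of a *continuous* Jacobian forces increments of $x$ and of $F$ to be nearly orthogonal, however far apart the points are (Proposition 3).

The linear theory is classical [5]. It guides the use of stabilised methods [20] and of projective integration for spectra with gaps [9]; the recent analysis of RKCD-type iterations in [3] is also linear. For nonlinear problems, local rates were obtained for two intervals in [11] and for complex spectral shapes in [4]. The closest global result that we know is due to Kelner et al. [14]. They obtain nearly optimal bounds for sums of strongly convex functions acting on *fixed, mutually orthogonal* subspaces. Theorem 1 replaces this decomposition by a pointwise condition on the spectrum and is sharp in the logarithmic factors. Non-gradient maps are accelerated in [15] by means of a splitting that is supplied to the algorithm. Failures of momentum and Chebyshev iterations beyond quadratics, related to Proposition 1, appear in [1, 12, 16].

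Section 2 states the main results and Section 3 treats linear problems. Sections 4 and 5 construct the methods, and Section 6 gives examples. The proofs are in the appendix.

## 2 Explicit stabilised methods for a spectral set

For the test problem $F(x)=zx$, the step (1.1) gives $x^+=R(z)x$, where $R$ is a real polynomial of degree at most $s$ with $R(0)=1$. RKCD takes for $R$ a shifted and scaled Chebyshev polynomial $T_s$. Given a damping parameter $\eta>0$, it sets
$$s=\big\lceil\sqrt{(\kappa-1)\eta/2}\,\big\rceil,\qquad \omega_0=1+\eta/s^2,\qquad \rho=\ell s^2/\eta .$$
With $t_j=T_j(\omega_0)$ and $\Phi(x)=\omega_0x-\nabla f(x)/\rho$, its stages can be written as
$$x^0=x,\quad t_1x^1=\Phi(x^0),\quad t_jx^j=2t_{j-1}\Phi(x^{j-1})-t_{j-2}x^{j-2},\quad x^+=x^s.\tag{2.1}$$

**Proposition 1.** *Let $\kappa\ge1000$, and let $\eta>0$ be such that $s\ge8$. There are a $C^\infty$ function $f\in\mathcal F_{\ell,L}$ on $\mathbb R^2$ and a starting point for which the iterates of RKCD tend to infinity geometrically.*

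A good stability polynomial therefore does not make a good method. We shall see that its *degree* is nevertheless the right measure of cost.

We call a compact set $K\subset\mathbb C$ *admissible* if it is symmetric about the real axis, lies in $\{|\arg z|\le\Theta\}$ for some $\Theta\in[\pi/2,\pi)$, and satisfies
$$\{|z|:z\in K\}=\bigcup_{i=1}^m[\ell_i,L_i],\qquad 0<2\ell_i\le L_i,\qquad L_i\le\ell_{i+1}.$$
We write $\kappa_i=L_i/\ell_i$ and $\Gamma_i=1+\log(\ell_{i+1}/L_i)$. Euclidean norms are denoted by $|\cdot|$.

Let $\mathcal F_K$ consist of the $C^1$ maps $F:\mathbb R^d\to\mathbb R^d$, in any dimension, such that
$$|(F'(x)-z)v|\ge\operatorname{dist}(z,K)\,|v|\qquad(x\in\mathbb R^d,\ z\in\mathbb C,\ v\in\mathbb C^d).\tag{2.2}$$
When $F'(x)$ is normal, for instance a Hessian, (2.2) says exactly that its eigenvalues lie in $K$. The class is invariant under adding constants to $F$.

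We repeatedly use *Hadamard's theorem* [19, 5.3.10]: a $C^1$ map $\Psi$ of $\mathbb R^d$ with $|\Psi'(x)v|\ge\alpha|v|$ for all $x,v$, where $\alpha>0$, is a diffeomorphism of $\mathbb R^d$. Its inverse is then $1/\alpha$-Lipschitz. In particular, each $F\in\mathcal F_K$ has a unique zero, and $|F(x)|\ge\ell_1|x-x_*|$.

We compare two numbers.

- $s_{\rm lin}(K)$ is the least degree of a real polynomial with $R(0)=1$ and $|R|\le\frac12$ on $K$.
- $s_{\rm nl}(K)$ is the least $s$ for which a single step (1.1) satisfies $|x^+-x_*|\le\frac12|x-x_*|$ for all $F\in\mathcal F_K$ and all $x$.

The test problem shows that $s_{\rm lin}\le s_{\rm nl}$.

**Theorem 1.** *Let $K$ be the union of the clusters $\{\ell_i\le|z|\le L_i,\ |\arg z|\le\theta_i\}$, where $0\le\theta_i\le\pi/2$, and put*
$$\mathcal N=\prod_{i=1}^m\kappa_i^{\pi/(2\pi-2\theta_i)}\ \prod_{i=1}^{m-1}\Gamma_i .$$
*There is an absolute constant $C$ such that*
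$$C^{-m}\mathcal N\le s_{\rm lin}(K)\le s_{\rm nl}(K)\le C^m\mathcal N .$$
*Moreover, every deterministic algorithm needs at least $C^{-m}\mathcal N\log(1/\varepsilon)$ evaluations of $F$ to reduce the error by a factor $\varepsilon$, even on the affine maps in $\mathcal F_K$.*

**Theorem 2.** *For every admissible $K$,*
$$s_{\rm lin}(K)\le s_{\rm nl}(K)\le\big(2s_{\rm lin}(K)\big)^{C},$$
*where $C$ depends only on $\Theta$.*

From now on, $C$ and $c$ denote positive constants that depend only on $\Theta$ and may change from line to line. In Theorem 1 we take $\Theta=\pi/2$.

## 3 Linear problems

Let $E_s$ be the minimum of $\max_K|R|$ over real polynomials of degree at most $s$ with $R(0)=1$, and put $\mathcal N_1=\prod_i\kappa_i\prod_i\Gamma_i$. The lower bounds use standard tools from potential theory and information-based complexity [5, 14, 17].

**Proposition 2.** *For admissible $K$ we have $\log(1/E_s)\le Cs\,\mathcal N_1^{-c}$. For $K$ as in Theorem 1, the following also hold.*

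*(a) $\log(1/E_s)\le C^ms/\mathcal N$.*

*(b) For every deterministic algorithm using $s$ evaluations, there is an affine $F\in\mathcal F_K$ on which the final error is at least $E_s$ times the initial one. If $K$ is real, $F$ can be taken to be a gradient.*

## 4 Crossing a spectral gap

We solve shifted equations and lower the shift from $L_m$ to $\ell_1$. Related recursive regularisations are used in [2]. Let $\mathcal G_\sigma=\{F+\sigma I:F\in\mathcal F_K\}$ and $\chi=1/\sin\Theta$. For $\sigma>0$ and $G\in\mathcal G_\sigma$, Hadamard's theorem gives
$$|G(x)-G(x')|\ge(\sigma/\chi)\,|x-x'|.\tag{4.1}$$
We write $\bar x$ for the zero of $G$. Let $S(\sigma)$ be the least number of stages of a step (1.1) that achieves
$$|G(x^+)|\le\frac{\sigma}{2\chi}|x-\bar x|\qquad\text{for all }G\in\mathcal G_\sigma\text{ and all }x.\tag{4.2}$$

**Lemma 1.** *Let $G\in\mathcal G_\sigma$, $D=|x-\bar x|$ and $\lambda>0$.*

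*(a) $S(\sigma)=1$ for $\sigma\ge8\chi L_m$, and $S(\sigma)\le2\max(\sigma/\lambda,\lambda/\sigma)^CS(\lambda)$ for all $\sigma>0$.*

*(b) (Smoothing.) If $\lambda\ge\sigma\ge0$, then $S(\lambda)$ stages give $x^+$ with $|G(x^+)|\le4\chi\lambda D$ and $|x^+-\bar x|\le4\chi D$.*

*(c) (Implicit step.) Let $\lambda\ge\sigma>0$ and $0<\nu<1$. Given $\hat x$ and $\hat g$, at most $C_\nu S(\lambda)$ stages give $x^+$ and $g^+=G(x^+)$ with*
$$|g^+-\hat g+\lambda(x^+-\hat x)|\le\nu|g^+-\hat g|.$$

All procedures below combine these operations linearly, with coefficients independent of $G$. They are therefore steps of the form (1.1).

The next result is in the spirit of John's rigidity theorem for near-isometries [13].

**Proposition 3.** *Suppose that no $z\in K$ has $a<|z|<b$, where $b\ge64a>0$. Let $F\in\mathcal F_K$, let $x_0,x_1,x_2$ be any points, and put $y_i=F(x_i)$. If $D_x$ and $D_y$ are the diameters of $\{x_i\}$ and $\{y_i\}$, then for all indices*
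$$|\langle y_i-y_j,x_k-x_l\rangle|\le C\big(aD_x^2+D_y^2/b\big).\tag{4.3}$$

This inequality replaces the orthogonality of the stiff and nonstiff eigenspaces. It lets us justify globally a scheme of the type used in [9, 14]. In both algorithms below, $G$, and with it $a$, $b$ and $\sigma$, has been divided by $\lambda$, so that $\lambda=1$.

> **Algorithm 1** (crossing a gap)
>
> **Input:** $G\in\mathcal G_\sigma$, a point $x$, a tolerance $\nu$. Put $N=1+\lceil2\log_2(1/\sigma)\rceil$.
>
> **Body:**
> 1. Obtain $x_0$ from $x$ by smoothing, and put $g_0=G(x_0)$.
> 2. For $n=1,\dots,N$, obtain $(x_n,g_n)$ by an implicit step with $\hat x=x_{n-1}-g_{n-1}$ and $\hat g=g_{n-1}$.
> 3. Take the long step $x'=x_N-g_N/\sigma$.
>
> **Output:** The last point of steps 1 and 2 when they are repeated from $x'$.

**Proposition 4.** *If $0<a\le b$ and no $z\in K$ has $a<|z|<b$, then $S(a)\le C(1+\log(b/a))\,S(b)$.*

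## 5 Crossing a cluster

Lemma 1(a) crosses a cluster at polynomial cost. To obtain the sharp exponent for a cluster of half-angle $\theta$, we use momentum of fractional order $p=2-2\theta/\pi$. For $0<\gamma\le1$, let $H$ be the convolution on $\ell^2(\mathbb Z;\mathbb R^d)$ with symbol
$$H(\omega)=1+e^{-i\omega}\big(\beta\zeta^{1-p}+\beta^2\zeta^{-p}\big),\qquad\zeta=1+\gamma-e^{-i\omega},\tag{5.1}$$
where $\beta$ is the absolute constant of Lemma A.3. The operator $H_0=H-1$ is real, bounded and strictly causal.

> **Algorithm 2** (crossing a cluster)
>
> **Input:** $G\in\mathcal G_\sigma$, a point $x_0$, a tolerance $\nu$. Put $g_0=G(x_0)$, $\gamma=(\nu\sigma)^{1/p}$ and $N=\lceil1/(\nu\gamma)\rceil$. Let $\varphi_n$ equal $1$ on $[N,2N]$, vanish outside $(0,3N)$, and be linear in between.
>
> **Body:** Put $q_n=0$ for $n\le0$. For $n=1,\dots,3N$, obtain $(x_n,g_n)$ by an implicit step with
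> $$\hat x=x_0-q_{n-1}-(H_0q)_n,\qquad\hat g=(1-\varphi_n)g_0+q_{n-1},$$
> and put $q_n=g_n-(1-\varphi_n)g_0$.
>
> **Output:** The average of $x_{N+1},\dots,x_{2N}$.

**Proposition 5.** *Let $\Theta=\pi/2$, $0\le\theta\le\pi/2$ and $0<a\le b$. Suppose that every $z\in K$ with $a<|z|<b$ has $|\arg z|\le\theta$. Then $S(a)\le C(b/a)^{\pi/(2\pi-2\theta)}S(b)$.*

The analysis uses a multiplier inequality in the style of [16, 21]. Since no potential is available, we derive it by harmonic extension.

## 6 Examples

**Stiff plus nonstiff objectives.** Let $f(x)=g_1(Bx)+g_2(x)$, where $BB^T=I$ and $g_1\in\mathcal F_{b,L}$, $g_2\in\mathcal F_{\ell,a}$ are $C^2$. Assume $2\ell\le a\le b\le L/2$. By Weyl's inequalities, the Hessian eigenvalues lie in $[\ell,a]\cup[b,L+a]$. Theorem 1 gives the cost $O\big(\sqrt{aL/(\ell b)}\,(1+\log(b/a))\big)$ per digit, using only $\nabla f$. In contrast to the partitioned method of [7], the two terms need not be accessible separately.

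**Turning eigenvectors.** On $\mathbb R^2$, let $Q(x)$ be the rotation by the angle $\epsilon\log(1+|x|^2)$, let $\Lambda=\operatorname{diag}(2a,2b)$ with $b\ge3a$, and put $f(x)=\frac12\langle Qx,\Lambda Qx\rangle$. Then $\nabla^2f=Q^T\Lambda Q+O(\epsilon b)$. For $\epsilon$ a small multiple of $a/b$, the spectrum stays in $[a,3a]\cup[b,3b]$, and the cost is $O(\log(b/a))$. The stiff eigenvector takes every direction in the plane, so no fixed decomposition exists.

**Continuity of the Jacobian is necessary.** Take any $f\in\mathcal F_{\ell,L}$ and finitely many points, including its minimiser. The function $f-\frac\ell2|\cdot|^2$ is the Moreau envelope, with parameter $1/(L-\ell)$, of a closed convex function. Replace that function by the maximum of its supporting affine functions at the corresponding proximal points, with the slopes given by the envelope. The values and gradients at the chosen points do not change. The new envelope is piecewise quadratic, with Hessian almost everywhere $L-\ell$ times an orthogonal projection. Hence objectives whose Hessian eigenvalues lie in $\{\ell,L\}$ *almost everywhere* still need of order $\sqrt\kappa$ gradients.

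## 7 Conclusion

For a bounded number of sectorial clusters, nonlinear problems cost no more than linear ones up to a constant factor. For all admissible sets the two costs are polynomially related. The methods need to know $K$, and their constants are large, so these are complexity results rather than practical recommendations. We do not know whether the factor $C^m$ can be replaced by an absolute constant. The theory also leaves out spectra that meet the negative real axis.

## A Proof of the main results

### Proof of Proposition 1

We use Peano's function
$$\Pi(x)=\frac{x_1x_2(x_1^2-x_2^2)}{|x|^2}=\tfrac14r^2\sin4\phi .$$
Away from the origin its Hessian has eigenvalues $-\frac32t\pm\sqrt{1+3t^2}$ with $t=\sin4\phi$, so its norm is at most $\frac72$. Put $f=\frac12(\ell+\rho)|x|^2-\frac\rho7\Pi$. The Hessian eigenvalues of $f$ lie in $[\ell+\frac12\rho,\ell+\frac32\rho]$. The definition of $s$ gives $L-\ell>2\rho(1-1/s)^2>\frac32\rho$, so $f\in\mathcal F_{\ell,L}$.

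Identify $\mathbb R^2$ with $\mathbb C$. On both coordinate axes $\nabla\Pi(x)=ix$, and hence $\Phi(x)=ix/7$. The numbers $T_j(i/7)$ are nonzero and alternately real and imaginary. If $x^0$ is on an axis, induction in (2.1) therefore gives $x^j=T_j(i/7)x^0/t_j$, again on an axis. For $s\ge8$ and $\kappa\ge1000$,
$$|T_s(i/7)|\ge\sinh(0.14s)>\cosh(0.064s)\ge\cosh\sqrt{2\eta}\ge t_s .$$
Thus the iterates grow geometrically.

To make $f$ smooth, multiply $\Pi$ by $\psi(\epsilon\log|x|)$, where $\psi$ is smooth and increases from $0$ on $(-\infty,-1]$ to $1$ on $[0,\infty)$. The Hessian bound changes by $O(\epsilon)$, for which there is room. If the starting point is large, all stages remain in $|x|>1$. ∎

### Proof of Proposition 2

Let $R$ attain $E_s>0$. Put $u=\max(0,\log(|R|/E_s))$ and $u_*(r)=\max_{|z|\le r}u$. Then $u$ is subharmonic and vanishes on $K$, the function $u_*$ is convex in $\log r$, and $\log(1/E_s)\le u_*(\ell_1)$.

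We use the following consequence of Beurling's projection theorem [8, Ch. III]. If a continuous subharmonic $u\ge0$ vanishes somewhere on every circle with radius in $[r/2,r]$, then $u_*(r/2)\le(1-c_0)u_*(r)$, where $c_0\in(0,1)$ is absolute.

Iterating this within a cluster, and using convexity across a gap, gives
$$u_*(\ell_i)\le\kappa_i^{-c}u_*(L_i),\qquad u_*(\ell_{i+1})\ge\big(1+c_0\log(\ell_{i+1}/L_i)\big)u_*(L_i).$$
The last factor is at least $\max(\Gamma_i^{c_0},c_0\Gamma_i)$. Since $\deg R\le s$, we also have $u_*(L_m)\le u_*(L_m/2)+s\log2$, and so $u_*(L_m)\le Cs$. Multiplying these inequalities proves the first claim.

(a) Let $\mu=\pi/(2\pi-2\theta_i)$. It suffices to show $u_*(\ell_i)\le C\kappa_i^{-\mu}u_*(L_i)$, and we may assume $\kappa_i>3$. Consider the domain
$$\{\ell_i+w:\ |w|<L_i-\ell_i,\ |\arg w|>\theta_i\}.$$
It contains $\{|z|<\ell_i\}$, and its straight sides lie in $K$. A power map takes it to a half-disc, which shows that the harmonic measure of its arc is at most $\frac4\pi(|w|/(L_i-\ell_i))^\mu$. The claim follows from the maximum principle.

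(b) By the minimax theorem and Carathéodory's theorem, there is a finitely supported probability measure $P$ on $K$ such that $\int|R|^2dP\ge E_s^2$ for all competing $R$. Let $A$ be the direct sum of the multiplications by its support points on $\mathbb C=\mathbb R^2$, say on $\mathbb R^n$. Let $v$ be the unit vector of square roots of the weights. Then $V_k=\operatorname{span}(Av,\dots,A^kv)$ satisfies $\operatorname{dist}(v,V_s)\ge E_s$. In particular $\dim V_k=k$ for $k\le s+1$. Choose an orthonormal basis whose first $k$ vectors span $V_k$ for these $k$.

For an isometry $U:\mathbb R^n\to\mathbb R^{n+s+1}$ with columns $u_k$, put
$$F(x)=UA(U^Tx-v)+\ell_1(I-UU^T)x .$$
Start the algorithm at $0$. Let $X_1,\dots,X_s$ be its queries and $X_{s+1}$ its output. Choose $u_k$ after $X_k$ is announced, orthogonal to all points announced so far, and choose the remaining columns orthogonal to all of them. Then $U^TX_k\in V_{k-1}$, so $F(X_k)$ depends only on $u_1,\dots,u_k$, and the construction is consistent. The matrix of $F$ is normal with spectrum in $K$, and symmetric if $K$ is real. Finally $x_*=Uv$ and $|X_{s+1}-x_*|\ge E_s$. ∎

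### Quadratic inequalities for the Jacobian

**Lemma A.1.** *Let $A=F'(x)$ with $F\in\mathcal F_K$, and let $\alpha\ge0$, $\alpha'\in\mathbb C$, $\alpha''\in\mathbb R$. If $\alpha|z|^2+\operatorname{Re}(\alpha'z)+\alpha''\ge0$ on $K$, then*
$$\alpha|Av|^2+\operatorname{Re}(\alpha'v^*Av)+\alpha''|v|^2\ge0\qquad(v\in\mathbb C^d).$$

*Proof.* For $\alpha>0$, complete the square and apply (2.2) at $z=-\overline{\alpha'}/(2\alpha)$. For $\alpha=0$, pass to the limit. ∎

In particular $|v^*Av|\le L_m|v|^2$, so $F$ is $2L_m$-Lipschitz. If $\Theta=\pi/2$, then $F$ is monotone.

### Proof of Lemma 1

By (4.1), $k$ repetitions of a step satisfying (4.2) give a residual of at most $2^{-k}\sigma D/\chi$ and an error of at most $2^{-k}D$.

For (a) and (b), put $\tilde G=G+(\lambda-\sigma)(\cdot-x)\in\mathcal G_\lambda$. Its zero $\tilde x$ satisfies $|\tilde x-\bar x|\le\chi|\lambda-\sigma|D/\lambda$.

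(a) The Euler step $x^+=x-G(x)/\sigma$ has residual at most $(\sigma+2L_m)2L_mD/\sigma$. This gives the first claim. If $|\lambda-\sigma|\le\lambda/(16\chi)$, then two steps for $\tilde G$ give $|\tilde G(x^+)|\le\frac{17}{64}\lambda D/\chi$ and $|x^+-x|\le\frac{85}{64}D$. These bounds imply (4.2), so $S(\sigma)\le2S(\lambda)$. Chaining proves the second claim.

(b) Here $|\tilde x-x|\le2\chi D$. One step for $\tilde G$ gives $|\tilde G(x^+)|\le\lambda D$ and $|x^+-x|\le3\chi D$, and the claim follows.

(c) Apply $k$ steps to $G-\hat g+\lambda(\cdot-\hat x)\in\mathcal G_{\sigma+\lambda}$, starting from $\hat x$. By (4.1), the norm $\varrho$ of the residual satisfies
$$\varrho\le2^{-k}\big(2\lambda|x^+-\hat x|+\varrho\big)\le2^{-k}\big(2|g^+-\hat g|+3\varrho\big).$$
Choose $k$ in terms of $\nu$, and use (a). ∎

### Proof of Proposition 3

On $K$ we have $|z|\le a+|z|^2/b$. Put $\tau=\sqrt{ab}$ and $\delta=\sqrt{a/b}\le\frac18$. Lemma A.1, applied with every $\alpha'$ of modulus one, gives
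$$\tau|v^*Av|\le\delta\big(\tau^2|v|^2+|Av|^2\big).\tag{A.1}$$
Hence both numbers $|(\tau\pm A)v|^2$ lie between $1-2\delta$ and $1+2\delta$ times $\tau^2|v|^2+|Av|^2$. By Hadamard's theorem, both maps $\tau I\pm F$ are diffeomorphisms.

Use $w=\tau x+F(x)$ as coordinate, and write $X(w)=\tau x$ and $Y(w)=F(x)$. Then $X-Y$ is a diffeomorphism, and both it and its inverse are $(1+C\delta)$-Lipschitz. For the increments between any two points, it follows that
$$4\langle\Delta X,\Delta Y\rangle=|\Delta w|^2-|\Delta X-\Delta Y|^2=O(\delta)|\Delta w|^2.$$
Therefore
$$\langle\Delta Y,\Delta w\rangle=|\Delta Y|^2+O(\delta)|\Delta w|^2,\qquad|\Delta Y|\le(1+C\delta)|\Delta w|.\tag{A.2}$$
For $u=(\tau+A)v$, (A.1) gives $\operatorname{Im}u^*Y'u=\tau\operatorname{Im}v^*Av=O(\delta)|u|^2$. Thus $\|Y'-Y'^T\|\le C\delta$.

Write $w_{ij}=w_i-w_j$, and similarly $X_{ij}$ and $Y_{ij}$. Define
$$I_{ij}=\int_0^1\big\langle Y(w_j+tw_{ij})-Y(w_j),\,w_{ij}\big\rangle\,dt .$$
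By (A.2), $-C\delta|w_{ij}|^2\le I_{ij}\le(\frac12+C\delta)|w_{ij}|^2$. Stokes' theorem on a triangle $w_0w_1w_2$ of diameter $D_w$ gives
$$I_{20}=I_{10}+I_{21}+\langle Y_{10},w_{21}\rangle+O(\delta D_w^2).\tag{A.3}$$

First apply (A.3) with the auxiliary point $w_2=w_1-Y_{10}$. This yields $I_{10}\ge\frac12|Y_{10}|^2-C\delta|w_{10}|^2$, and the same bound holds for $I_{01}$. Since $I_{10}+I_{01}=\langle Y_{10},w_{10}\rangle$, (A.2) shows that
$$I_{10}=\tfrac12|Y_{10}|^2+O(\delta)|w_{10}|^2$$
for every pair of points. Inserting this into (A.3) for an arbitrary triangle, we obtain $\langle Y_{10},X_{21}\rangle=O(\delta D_w^2)$. Since $D_w\le\tau D_x+D_y$, division by $\tau$ gives (4.3) for two increments with a common endpoint. Among three points, any two nonzero increments have one. ∎

### Proof of Proposition 4

Let $\nu$ be a small constant, fixed at the end. The constants in the estimates below do not depend on it. By Lemma 1(a) we may assume $b/a\ge\nu^{-3}$, and it suffices to show that Algorithm 1 achieves (4.2) for $\sigma=a/\nu$ and $\lambda=\nu b$. After scaling,
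$$\lambda=1,\qquad a=\nu\sigma,\qquad b=1/\nu,\qquad\sigma\le\nu .$$
Note that $N\sqrt\sigma\to0$ as $\nu\to0$. Write $G=F+\sigma I$ and $D=|x-\bar x|$. For the values of $G$ at three points, (4.3) gives
$$|\langle g_i-g_j,x_k-x_l\rangle|\le C\big(\sigma D_x^2+\nu D_g^2\big).\tag{A.4}$$

*Step 1: the residual becomes nearly constant.* Put $d_n=|g_n-g_{n-1}|$ and $e_n=g_n+x_n-x_{n-1}$, so that $|e_n|\le\nu d_n$. Smoothing gives $|g_0|+|x_0-\bar x|\le CD$. Pairing the identity $g_1-g_0=e_1-g_0-(x_1-x_0)$ with $g_1-g_0$ and using (A.4), we get $d_1\le CD$. For $n\ge1$,
$$g_{n+1}-g_n=e_{n+1}-e_n-(x_{n+1}-2x_n+x_{n-1}).$$
Pair this with $g_{n+1}-g_n$, and use (A.4) with $D_x\le2(|g_n|+d_n+d_{n+1})$. We obtain $d_{n+1}^2\le C\sigma|g_n|^2+C\nu(d_n^2+d_{n+1}^2)$. For small $\nu$ it follows that
$$d_{n+1}\le\tfrac14d_n+B|g_n|,\qquad B=C\sqrt\sigma\le\tfrac14 .$$
Since $|g_n|\le|g_{n+1}|+d_{n+1}$, induction gives $d_n\le2^{1-n}d_1+4B|g_n|$. As $BN$ is small, summation gives $\max_n|g_n|+\sum_nd_n\le CD$.

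Applying (4.3) to $x_n$ and $\bar x$ gives $\langle g_n,x_n-\bar x\rangle\ge-C\nu|g_n|^2$. Hence
$$|x_n-\bar x|\le|x_n-\bar x+g_n|\le|x_{n-1}-\bar x|+|e_n| .$$
With $\varrho=|g_N|+\sigma D$, we conclude that
$$|x_N-\bar x|\le CD,\qquad d_N\le C\sqrt\sigma\,\varrho .\tag{A.5}$$

*Step 2: the direction $g_N$ is nonstiff at long range.* We construct auxiliary points $x_N+v_k$, which the algorithm does not visit. Put $q_k=F(x_N+v_k)-F(x_N)$ and start from $v_1=x_{N-1}-x_N$. By (A.5), $|v_1-g_N|+|q_1|\le C\sqrt\sigma\varrho$. Since $I+F$ is bijective, we can define $v_{k+1}$ by
$$v_{k+1}+q_{k+1}=2v_k .$$
By (4.3),
$$|q_{k+1}|^2=\langle q_{k+1},2v_k-v_{k+1}\rangle\le C\sigma|v_k|^2+C\nu\big(|q_k|^2+|q_{k+1}|^2\big),$$
and so $|q_{k+1}|\le|q_k|+C\sqrt\sigma|v_k|$. The rescaled vectors $\tilde v_k=2^{1-k}v_k$ and $\tilde q_k=2^{1-k}q_k$ therefore satisfy
$$\tilde v_{k+1}=\tilde v_k-\tilde q_{k+1},\qquad|\tilde q_{k+1}|\le\tfrac12|\tilde q_k|+C\sqrt\sigma|\tilde v_k|.$$
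Because $N\sqrt\sigma$ is small, induction shows that for $k\le N$
$$|\tilde v_k|\le2\varrho,\qquad|\tilde q_k|\le C\sqrt\sigma\varrho,\qquad|\tilde v_k-g_N|\le CN\sqrt\sigma\varrho .$$

*Step 3: the long step.* Choose $k\le N$ with $1\le2^{k-1}\sigma<2$. Put
$$u=F(x_N)-F(\bar x)=g_N-\sigma(x_N-\bar x),$$
so that $|u|\le C\varrho$. The three points $\bar x$, $x_N$, $x_N+v_k$ have $D_x\le C\varrho/\sigma$ and $D_y\le C\varrho/\sqrt\sigma$. For them, the right side of (4.3) is at most $C\nu\varrho^2/\sigma$. Consequently
$$|u|^2=2^{1-k}\langle u,v_k\rangle+\langle u,g_N-\tilde v_k\rangle-\sigma\langle u,x_N-\bar x\rangle\le\epsilon^2\varrho^2,$$
where $\epsilon^2=C(\nu+N\sqrt\sigma)$. Since $\varrho\le|u|+C\sigma D$, for small $\nu$ we get
$$|g_N|\le C\sigma D,\qquad|x'-\bar x|=|u|/\sigma\le C\epsilon D .$$
The first bound also applies to the sweep started from $x'$. The output thus has residual at most $C\epsilon\sigma D$, which gives (4.2) for small $\nu$. The cost is $C_\nu NS(\lambda)$. ∎

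### Proof of Proposition 5

By Lemma A.1 and monotonicity, the Jacobian $A$ of every $G\in\mathcal G_\sigma$ satisfies
$$\sin\theta\operatorname{Re}v^*Av-\cos\theta\operatorname{Im}v^*Av\ge-a|v|^2-|Av|^2/b .\tag{A.6}$$

We identify convolutions with their symbols. Norms $\|\cdot\|$ and inner products of functions or sequences are those of $L^2$ or $\ell^2$. On the real line, put
$$M(\omega)=|\omega|\sin\theta+i\omega\cos\theta,\qquad P=(1+M)^{-1},$$
so that $|P|^2\le1/(1+\omega^2)$. If sequences are regarded as step functions, a symbol $\Psi$ on the line induces the same bilinear form as the discrete symbol
$$[\Psi](\omega)=\sum_{j\in\mathbb Z}\Psi(\omega+2\pi j)\frac{4\sin^2(\omega/2)}{(\omega+2\pi j)^2},\qquad|\omega|\le\pi .$$
The weights sum to one, and those with $j\ne0$ sum to at most $\omega^2/12$.

Put $M_0=[MP]$. We have $|MP|\le1$, $|MP-M|\le\omega^2$ and $\operatorname{Re}MP\ge\omega^2/(1+|\omega|)^2$. Hence
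$$|M_0-M|\le2\omega^2,\qquad\operatorname{Re}M_0\ge\omega^2/18 .\tag{A.7}$$

**Lemma A.2.** *Let $G$ be $C^1$, monotone and Lipschitz, with $G(0)=0$, and assume (A.6). Put $\tau=\sqrt{ab}$. If $\xi\in\ell^2$ and $y_n=G(\xi_n)$, then*
$$\langle y,M_0\xi\rangle\ge-\frac6b\Big(\big\||\omega|^{1/2}(y+\tau\xi)\big\|^2+\|\omega y\|^2\Big).$$

*Proof.* Let $X$ and $Y$ be the step functions of $\tau\xi$ and $y$. Let $\bar U$ and $\bar V$ be the harmonic extensions of the $H^1$ functions $PX$ and $P^*Y$ to the half-plane $\{(t,h):h>0\}$. Put $W=\bar U+\bar V$, and define $U$ and $V$ pointwise by
$$U+V=W,\qquad V=G(U/\tau).$$
By monotonicity, $U$ and $V$ are $C^1$ and $1$-Lipschitz functions of $W$, and $|\nabla U|^2+|\nabla V|^2\le|\nabla W|^2$. Consider the bilinear form
$$\mathcal B(V,U)=\iint\sin\theta\,(V_t\cdot U_t+V_h\cdot U_h)+\cos\theta\,(V_t\cdot U_h-V_h\cdot U_t).$$
Applying (A.6) with $v=U_t+iU_h$ gives
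$$\mathcal B(V,U)\ge-\frac\tau b\iint|\nabla W|^2=-\frac\tau b\big\||\omega|^{1/2}(PX+P^*Y)\big\|^2 .$$

Put $E=U-\bar U=\bar V-V$, and let $k$ be its boundary value. We have $\mathcal B(E,E)\ge0$. Integration by parts against the harmonic functions $\bar U$ and $\bar V$ therefore gives
$$\mathcal B(V,U)\le\langle P^*Y,MPX\rangle+\langle M^*P^*Y-MPX,k\rangle .$$
On the boundary, monotonicity gives
$$0\le\langle Y-V,X-U\rangle=\langle M^*P^*Y+k,\ MPX-k\rangle .$$
When these are added, the terms linear in $k$ cancel. We obtain $\mathcal B(V,U)\le\langle Y,MPX\rangle=\tau\langle y,M_0\xi\rangle$.

Finally write $PX+P^*Y=P(X+Y)+(P^*-P)Y$. We have $|\omega||P|^2\le\min(|\omega|,\frac12)$ and $|\omega||P^*-P|^2\le2\min(\omega^2,1)$. The corresponding discrete symbols are at most $2|\omega|$ and $3\omega^2$. ∎

Put $M_\gamma=M_0+\gamma/2$ and $r=|\gamma+i\omega|$, so that $\gamma\le r\le4$.

**Lemma A.3.** *There are absolute constants $\beta,c_1>0$ such that $|M_\gamma|\le Cr$, $|H|\le Cr^{-p}$ and*
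$$\operatorname{Re}(M_\gamma H)\ge c_1\big(r+\gamma r^{-p}\big).$$

*Proof.* We have $|\zeta|\asymp r$, and for $0\le k\le2$
$$e^{-i\omega}\zeta^{-k}=(\gamma+i\omega)^{-k}+O(r^{1-k}),\qquad M_\gamma=\gamma/2+M+O(r^2).$$
This gives the two upper bounds. By symmetry assume $\omega\ge0$. Write $\gamma+i\omega=re^{i\phi}$ and $\psi=\pi/2-\phi$. Since $M=\omega e^{i(p-1)\pi/2}$,
$$\operatorname{Re}\frac{\gamma/2+M}{(\gamma+i\omega)^{p-1}}=r^{2-p}\Big(\tfrac12\cos\phi\cos\big((p-1)\phi\big)+\sin\phi\cos\big((p-1)\psi\big)\Big)\ge\tfrac12r^{2-p},$$
$$\operatorname{Re}\frac{\gamma/2+M}{(\gamma+i\omega)^{p}}=r^{1-p}\Big(\tfrac12\cos\phi\cos p\phi+\sin\phi\sin p\psi\Big)\ge\tfrac12\gamma r^{-p}.$$
In the second line we used $\cos p\phi\ge\cos2\phi$ and $\sin p\psi\ge\sin\psi\cos\psi$. Together with (A.7), this yields
$$\operatorname{Re}(M_\gamma H)\ge\tfrac1{18}r^2+\beta\big(\tfrac12r^{2-p}-Cr^{3-p}\big)+\beta^2\big(\tfrac12\gamma r^{-p}-Cr^{2-p}\big).$$
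Now use $Cr^{3-p}\le\frac18r^{2-p}+C'r^2$ and $r^{2-p}\ge r/4$, and take $\beta$ small. ∎

**Lemma A.4.** *Let $\lambda=1$ and let $\nu$ be sufficiently small. Assume (A.6), $a\le\nu^2\sigma$, $\sigma\le1$ and $b\ge1/\nu$. Then the output of Algorithm 2 is within $C\sqrt\nu\,|g_0|/\sigma$ of $\bar x$.*

*Proof.* Put $f_n=\varphi_ng_0$ and $D=|g_0|/\sigma$, and assume $D>0$. Define $d_n$ by $G(x_0+d_n)=g_0-f_n$. Then $d$ is supported in $(0,3N)$ and equals $\bar x-x_0$ on $[N,2N]$. By (4.1), $|d_n|\le D$ and $|d_n-d_{n-1}|\le D/N$.

The algorithm ensures that for $1\le n\le3N$
$$x_n-x_0=e_n-(Hq)_n,\qquad|e_n|\le\nu|q_n-q_{n-1}| .$$
Put $e_n=0$ for all other $n$. Extend $q$ to an $\ell^2$ sequence in such a way that $\xi^\circ=e-Hq$ satisfies
$$\big(M_\gamma^*q-\tau M_\gamma\xi^\circ\big)_n=0\qquad(n>3N).\tag{A.8}$$
The Lax–Milgram lemma provides this extension, because $\operatorname{Re}(M_\gamma^*+\tau M_\gamma H)\ge\gamma/2$.

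Since $G+\tau I$ has a Lipschitz inverse, there is a unique $k\in\ell^2$ such that
$$\xi=\xi^\circ+k,\qquad y=q-f-\tau k$$
satisfy $y_n=G(x_0+\xi_n)-g_0$ for all $n$. It vanishes for $n\le3N$.

Put $\Delta=\|r^{1/2}q\|^2+\gamma\|r^{-p/2}q\|^2$, and note that $\|e\|\le\nu\|rq\|$. By (A.8), (A.7) and Lemma A.3,
$$\langle y+f,M_\gamma\xi\rangle=\langle q,M_\gamma\xi^\circ\rangle-\tau\langle k,M_\gamma k\rangle\le(C\nu-c_1)\Delta-\tfrac\tau{18}\|\omega k\|^2 .\tag{A.9}$$
Also $\|r^{1/2}\xi^\circ\|^2\le C\gamma^{-p}\Delta$ and $a\le\nu\gamma^p$. Hence Lemma A.2, applied to $G(x_0+\cdot)-g_0$, gives
$$-\langle y,M_0\xi\rangle\le C\nu\big(\Delta+\|r^{1/2}f\|^2\big)+12a\|\omega k\|^2 .\tag{A.10}$$
Here $12a\le\tau/18$ for small $\nu$. Since $G$ is $\sigma$-strongly monotone,
$$\tfrac{\gamma\sigma}2\|\xi-d\|^2\le\tfrac\gamma2\langle y+f,\xi-d\rangle=\langle y+f,M_\gamma\xi\rangle-\langle y,M_0\xi\rangle-\langle f,M_0\xi\rangle-\tfrac\gamma2\langle q,d\rangle .$$
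Insert (A.9) and (A.10), and bound the last term by $\frac{c_1}2\Delta+C\gamma\|r^{p/2}d\|^2$. For small $\nu$ this gives
$$\gamma\sigma\|\xi-d\|^2\le C\big(\nu\|r^{1/2}f\|^2+\|\omega f\|\,\|\xi\|+\gamma\|r^{p/2}d\|^2\big).$$

The bounds on $d$, $f$ and their differences, together with $\gamma N\ge1/\nu$, imply
$$\|r^{1/2}f\|^2\le C\gamma N\sigma^2D^2,\qquad\|\omega f\|\le C\sigma D/\sqrt N,\qquad\|r^{p/2}d\|^2\le C\gamma^pND^2 .$$
Since $\gamma^p=\nu\sigma$, the number $\mathcal E=\|\xi-d\|/(\sqrt ND)$ satisfies $\mathcal E^2\le C\nu(1+\mathcal E)$. Thus $\mathcal E\le C\sqrt\nu$. By the Cauchy–Schwarz inequality, the output is within $\mathcal ED$ of $\bar x$. ∎

We can now prove Proposition 5. Fix $\nu$ so small that the factor $C\sqrt\nu$ in Lemma A.4 is at most $2^{-13}$. Put $\lambda=\nu b$ and $\sigma_j=16^{-j}\lambda$. For $j\ge1$ with $\sigma_j\ge a/\nu^2$, take $G\in\mathcal G_{\sigma_j}$ and a starting point at distance $D$ from $\bar x$, and proceed as follows.

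1. Smooth at level $\sigma_{j-1}$. The residual is then at most $64\sigma_jD$.
2. Run Algorithm 2. The error is then at most $2^{-7}D$.
3. Smooth again at level $\sigma_{j-1}$. The residual is then at most $\frac12\sigma_jD$.

Therefore
$$S(\sigma_j)\le2S(\sigma_{j-1})+C\,16^{j/p}S(\lambda).$$
Since $16^{1/p}\ge4$, this recursion gives $S(\sigma_j)\le C\,16^{j/p}S(\lambda)$. Take the largest permitted $j$ and apply Lemma 1(a) at both ends. If no $j$ is permitted, then $b/a$ is bounded and Lemma 1(a) suffices. ∎

### Proof of Theorems 1 and 2

Smoothing with $\sigma=0$ and $\lambda=\ell_1/(8\chi)$ gives $|F(x^+)|\le\frac12\ell_1|x-x_*|$, which halves the error. By Lemma 1(a) and Proposition 4,
$$s_{\rm nl}\le CS(\ell_1),\qquad S(L_i)\le C\,\Gamma_i\,S(\ell_{i+1}),\qquad S(L_m)\le C .$$

In the setting of Theorem 1, Proposition 5 gives $S(\ell_i)\le C\kappa_i^{\pi/(2\pi-2\theta_i)}S(L_i)$. Multiplying the inequalities, we obtain $s_{\rm nl}\le C^m\mathcal N$. The lower bounds follow from Proposition 2(a) and (b).

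For a general admissible set, Lemma 1(a) gives $S(\ell_i)\le\kappa_i^CS(L_i)$. Since $\kappa_i\ge2$, the factor $C^m$ can be absorbed, and $s_{\rm nl}\le\mathcal N_1^C$. Proposition 2 gives $s_{\rm lin}\ge c\,\mathcal N_1^c$, and Theorem 2 follows. ∎
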